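# Replacing Regularization in Cross-Validation with Kernel Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation (CV) is the usual way to choose a kernel, and Liu and Liao introduced kernel stability to keep its variance small. However, their bounds diverge as the regularization parameter tends to zero. We ask when kernel stability suffices by itself, and answer this for all radial kernels. Such a kernel is a mixture of Gaussians. We show that stability bounds the inverse kernel matrix, the leave-one-out score and $n$ times its variance over the labels, uniformly in sample size, dimension and regularization, if and only if the bandwidths of the mixture span a factor of two. We also find the exact limiting eigenvalue bound. Laplace and Matérn kernels pass this test, but the Gaussian kernel fails it. Reed–Solomon codes give arbitrarily stable Gaussian kernel matrices with smallest eigenvalue $\exp(-(\ln n)^{1-o(1)})$. The exponent 1 is optimal: for every radial kernel, stability below the golden ratio keeps that eigenvalue of order at least $n^{-2}$ in every dimension.

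## 1 Introduction

Kernel ridge regression (KRR) and the least squares support vector machine (LSSVM) both need a kernel and a regularization parameter $\lambda$. These are normally chosen by cross-validation. A CV score is noisy, so its minimizer can over-fit [4].

Liu and Liao [11] proposed to penalize the score by the *kernel stability* $\beta$, the largest change in the kernel matrix caused by removing one example. This quantity needs no labels and is cheap to compute. They state variance bounds $C\beta^2$ for KRR and LSSVM, with $C$ of order $\lambda^{-6}$ for small $\lambda$. Their penalty, on the other hand, does not involve $\lambda$. This raises a question: *what does a small value of $\beta$ guarantee without help from regularization?*

For general kernels, it does not even guarantee an invertible kernel matrix. For radial kernels, we show that the answer is governed by one number, which we call the octave mass. It equals the worst smallest eigenvalue among very stable kernel matrices, and it determines the worst leave-one-out score. It vanishes for the Gaussian kernel, which is the kernel used in the experiments of [11]. In that case we prove that the deterioration is at most polynomial in $n$, and construct examples where it is nearly polynomial. We know of no earlier characterization of this kind.

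Sections 2 and 3 review earlier work and fix notation. Section 4 states the bounds, Section 5 draws consequences for kernel selection, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 Related Work

Kumar et al. [10] bounded the variance of CV through the stability of the learning algorithm. Liu and Liao [11] built on this, using regularization to pass from the kernel matrix to the algorithm. Both papers treat random inputs and labels. We condition on the inputs, because these determine the value of $\beta$ used in practice. The only result of [11] that we need is its closed form for $\beta$.

Smallest eigenvalues of radial kernel matrices are a classical subject [1,12]. The standard method compares the matrix with a diagonally dominant one, and the lower bound in our Theorem 1 follows that idea. Classical estimates depend on the separation of the points and the dimension $d$. For the Gaussian kernel at fixed separation, they decay like $e^{-Cd^2}$; see Wenzel and Iske [16]. Gassiat and Naulet [7] use vanishing polynomials instead, losing a factor exponential in the number of points. Kaushik et al. [9] give general norm bounds for kernel matrices of independent inputs. Our bounds depend on neither the dimension nor a sampling model.

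Kernel stability also has a counterpart in function theory. When $\beta$ is below the golden ratio, the points satisfy Carleson's condition $\inf_i\prod_{j\ne i}(1-|\boldsymbol K_{ij}|^2)>0$. For the Szegő kernel, this condition bounds the normalized Gram matrix from below [3,15]. Chalmoukis, Dayan and Hartz [5] extended the lower bound to complete Pick kernels, a class that excludes the Gaussian. We determine exactly which radial kernels admit a dimension-free bound of this type for small $\beta$.

Two of our proofs borrow further ideas. Lemma 3 adapts the expression of a Wigner function as the expectation of a reflection [13]. Lemma 4 uses the subset expansion of weight enumerators [8] and the standard deep hole of a Reed–Solomon code [6].

## 3 Preliminaries and Notations

A *radial kernel* is a function
$$K(x,x')=\int e^{-s\|x-x'\|^2}\,d\mu(s),$$
where $\mu$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem [14], these are exactly the continuous functions of distance that equal 1 at zero, vanish at infinity and are positive semidefinite in every dimension. The Gaussian kernel with bandwidth $\tau$ has $\mu=\delta_{1/(2\tau)}$. Let $s_-$ and $s_+$ be the infimum and supremum of the support of $\mu$.

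A *design* is a list $T=(x_1,\dots,x_n)$ of $n\ge2$ points in a Euclidean space of any dimension. Its kernel matrix is $\boldsymbol K=\int\boldsymbol E_s\,d\mu(s)$, where $[\boldsymbol E_s]_{ij}=e^{-s\|x_i-x_j\|^2}$. We write $\sigma=\sigma(T)\in[0,1]$ for the smallest eigenvalue of $\boldsymbol K$.

Let $\boldsymbol K^i$ be $\boldsymbol K$ with row and column $i$ set to zero. The kernel stability of $T$ is $\beta=\max_i\|\boldsymbol K-\boldsymbol K^i\|_2$. Theorem 4 of [11] gives
$$\beta=\frac{1+\sqrt{1+4\rho}}2,\qquad \rho:=\max_i\sum_{j\ne i}\boldsymbol K_{ij}^2 .$$
Thus $\rho=\beta^2-\beta$. The most stable designs have $\beta$ close to 1, and $\rho<1$ exactly when $\beta<\varphi:=(1+\sqrt5)/2$.

Labels lie in $[-1,1]$. KRR minimizes the mean squared training error plus $\lambda\|f\|_K^2$, and LSSVM also fits an unpenalized offset. Put $t=(n-1)\lambda$ and $\boldsymbol G=(\boldsymbol K+t\boldsymbol I)^{-1}$, and define
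$$\boldsymbol H=\boldsymbol G,\ \ C_0=1\quad\text{(KRR)};\qquad \boldsymbol H=\boldsymbol G-\frac{\boldsymbol G\mathbf 1\mathbf 1^{\mathrm T}\boldsymbol G}{\mathbf 1^{\mathrm T}\boldsymbol G\mathbf 1},\ \ C_0=2\quad\text{(LSSVM)}.$$
The $i$th leave-one-out residual is $(\boldsymbol H\boldsymbol y)_i/\boldsymbol H_{ii}$ (see, e.g., [4]). The leave-one-out score is therefore
$$\ell_{\rm loo}=\frac1n\|\boldsymbol B\boldsymbol y\|^2,\qquad \boldsymbol B=\operatorname{diag}(\boldsymbol H)^{-1}\boldsymbol H .$$
Variances are taken over independent, not necessarily identically distributed, labels with $T$ fixed.

## 4 Bounds without Regularization

### 4.1 Octave Mass

We first define the worst behaviour that a given level of stability allows.

**Definition 1 (Worst Cases).** *Fix $K$ and $b>1$. Over all designs with $|T|\le n$ and $\beta\le b$, all $\lambda>0$, and all labels or label distributions, let*
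$$\Lambda_n(b)=\inf\sigma(T),\qquad L_n(b)=\sup\ell_{\rm loo},\qquad V_n(b)=\sup\,|T|\operatorname{var}(\ell_{\rm loo}).$$
*The index $n=\infty$ allows designs of any finite size.*

**Definition 2 (Octave Mass).** *Let $m(s)=\mu((0,s/2])$. The octave mass of $K$ is*
$$w=\mu(\{s: m(s)>0\}).$$

So $w$ is the total weight of those Gaussians whose bandwidth is at most half that of another part of the mixture.

### 4.2 Uniform Bounds via Octave Mass

**Theorem 1.** *For every radial kernel and every design,*
$$\sigma\ \ge\ \underline\sigma:=\int_{\{m>0\}}\Big(1-\frac{\beta^2-\beta}{m(s)^2}\Big)_+d\mu(s).\tag{1}$$
*This is exact in the limit:*
$$\lim_{b\downarrow1}\Lambda_\infty(b)=w .$$
*If $s_+=\infty$, then $\Lambda_\infty(b)>0$ for every $b<\varphi$.*

*Proof.* See Appendix A.

The same number governs cross-validation.

**Theorem 2.** *For KRR and LSSVM, with the convention $1/0=\infty$,*
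$$\frac1{w^2}\le\lim_{b\downarrow1}L_\infty(b)\le\frac{C_0^2}{w^2},\qquad \frac{3(1-w)^2}{4w^4}\le\lim_{b\downarrow1}V_\infty(b)\le\frac{16C_0^4}{w^4}.$$
*In particular, some stability level $b>1$ guarantees $\operatorname{var}(\ell_{\rm loo})=O(1/n)$, uniformly in $\lambda$ and the dimension, if and only if $w>0$.*

*Proof.* See Appendix B.

For KRR, the limiting worst score is exactly $w^{-2}$. Laplace, Matérn and rational quadratic kernels have mixing densities that are positive on $(0,\infty)$. They have $w=1$, and every $b<\varphi$ works for them. The Gaussian kernel has $w=0$, so no level of stability works for it.

### 4.3 Bounds for Kernels of Zero Octave Mass

When $w=0$, any guarantee must weaken as $n$ grows. The next theorem limits how fast this can happen.

**Theorem 3.** *For every radial kernel and every design of $n$ points with $\beta<\varphi$,*
$$\sigma\ge\frac{(1+\beta-\beta^2)^2}{2n^2}.$$

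*Proof.* See Appendix C.

Both hypotheses are needed. Two equal points have $\beta=\varphi$ and $\sigma=0$. The linear kernel on the $n$ unit vertices of a centred regular simplex has $\rho=1/(n-1)$ and $\sigma=0$. For comparison, Gershgorin's theorem and Cauchy–Schwarz give only $\sigma\ge1-\sqrt{(n-1)\rho}$, which is void unless $\beta=1+O(1/n)$.

In the other direction, the deterioration exceeds every power of $\ln n$ whenever the bandwidths span a ratio smaller than two.

**Theorem 4.** *Suppose that $s_->0$ and $\alpha:=s_+/s_-<2$. For every $b>1$, every $\varepsilon>0$ and all sufficiently large $n$, each of $1/\Lambda_n(b)$, $L_n(b)$ and $V_n(b)$ is at least*
$$\exp\big((\ln n)^{2-\alpha-\varepsilon}\big).$$

*Proof.* See Appendix D.

For the Gaussian kernel $\alpha=1$, and the exponents in Theorems 3 and 4 meet.

**Corollary 1.** *For the Gaussian kernel and $1<b<\varphi$, each of $\ln(1/\Lambda_n(b))$, $\ln L_n(b)$ and $\ln V_n(b)$ is at least $(\ln n)^{1-o(1)}$ and at most $O(\ln n)$.*

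*Proof.* Combine Theorems 3 and 4 with Lemma 1 in Appendix B. ∎

## 5 Kernel Selection Criterion

The candidates in [11] are Gaussians whose bandwidths are powers of two, and combining candidates is suggested there as an extension. Consider a convex combination with bandwidths $\tau_1>\tau_2>\cdots$ from this grid and positive weights $\mu_1,\mu_2,\dots$. Then
$$w=1-\mu_1,\qquad \underline\sigma=\sum_{k\ge2}\mu_k\Big(1-\frac{\beta^2-\beta}{(\mu_1+\dots+\mu_{k-1})^2}\Big)_+ .$$
Among these combinations, the single Gaussians are the only ones for which stability gives no uniform guarantee. Averaging two neighbouring bandwidths already gives $\sigma\ge\frac12-2(\beta^2-\beta)$.

This leads to a penalty that is valid for every $\lambda$. Over a finite set $\mathcal K$ of pairs $(K,\lambda)$ with $\underline\sigma>0$, chosen without the labels, minimize
$$\ell_{\rm loo}+\mathrm{pen},\qquad \mathrm{pen}=\frac{4\eta C_0^2}{\underline\sigma^{\,2}\sqrt n},\qquad \eta>0.$$
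By Lemma 1 and Chebyshev's inequality, with probability at least $1-|\mathcal K|/\eta^2$ every score is within its penalty of its mean. On that event, the selected pair has mean score at most $\min_{\mathcal K}(\mathbb E\,\ell_{\rm loo}+2\,\mathrm{pen})$. Given the kernel matrix, the penalty costs $O(n^2)$ operations and one scalar integral.

## 6 Conclusion

For radial kernels, kernel stability can replace regularization exactly when the octave mass is positive. For the Gaussian kernel, it gives a polynomial guarantee in every dimension, and the exponent of $\ln n$ in that guarantee cannot be lowered.

We have not decided whether the worst Gaussian eigenvalue is $n^{-\Theta(1)}$ or $n^{-o(1)}$, nor whether the exponent $2-\alpha$ is optimal for $1<\alpha<2$. Our CV results concern leave-one-out with squared loss on fixed designs. Random designs, a fixed number of folds and the hinge loss may behave differently.

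## Appendix A: Proof of Theorem 1

Call $T$ a *group design* if its points are distinct, are indexed by a finite vector space over $\mathbb F_2$, and $\|x_g-x_{g'}\|$ depends only on $g+g'$. The characters of the group are then $\pm1$-valued and form a common eigenbasis of $\boldsymbol K$ and all $\boldsymbol E_s$.

*Proof (of Theorem 1).* If $m(s)>0$, then $\boldsymbol K_{ij}\ge m(s)e^{-s\|x_i-x_j\|^2/2}$. Squaring and summing gives
$$\sum_{j\ne i}[\boldsymbol E_s]_{ij}\le\rho/m(s)^2.\tag{2}$$
Since $\boldsymbol E_s\succeq0$, Gershgorin's theorem yields $\boldsymbol E_s\succeq(1-\rho/m(s)^2)_+\boldsymbol I$. Integration proves (1), and monotone convergence gives $\lim_{b\downarrow1}\Lambda_\infty(b)\ge w$.

For the reverse inequality, we construct a sequence of group designs with
$$\rho\to0\quad\text{and}\quad\sigma\to w.\tag{3}$$
If $s_-=0$, then $w=1$, and two points moving apart suffice. If $s_->0$, then
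$$w=\mu((2s_-,\infty))+\mu(\{2s_-\})\,\mathbb 1[\mu(\{s_-\})>0].$$
Fix $A>0$ and, for $d>A$, take the cube $\{0,\sqrt u\}^d$ with $u$ defined by $de^{-2s_-u}=A$. Its eigenvalues are $\int(1-e^{-su})^j(1+e^{-su})^{d-j}d\mu(s)$ for $0\le j\le d$. As $d\to\infty$, bounded convergence gives
$$\rho=\iint\big[(1+e^{-(s+s')u})^d-1\big]d\mu(s)\,d\mu(s')\ \to\ (e^A-1)\,\mu(\{s_-\})^2,$$
$$\sigma=\int(1-e^{-su})^d\,d\mu(s)\ \to\ \mu((2s_-,\infty))+e^{-A}\mu(\{2s_-\}).$$
Let $A\to\infty$ if $\mu(\{s_-\})=0$, and let $A\to0$ otherwise. A diagonal sequence satisfies (3).

Finally, let $s_+=\infty$ and $\beta\le b<\varphi$. For $i\ne j$ we have $\boldsymbol K_{ij}^2\le b^2-b<1$, so $\|x_i-x_j\|^2\ge u_0$ for some $u_0(K,b)>0$. Fix $s_0$ with $m(s_0)>0$. By (2), for $s\ge s_0$ the off-diagonal row sums of $\boldsymbol E_s$ are at most $e^{-(s-s_0)u_0}/m(s_0)^2$. This is at most $1/2$ for all $s$ beyond some $s_1(K,b)$. Hence $\sigma\ge\mu([s_1,\infty))/2>0$. ∎

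## Appendix B: Proof of Theorem 2

**Lemma 1.** *For every design and every $\lambda>0$,*
$$\ell_{\rm loo}\le\frac{C_0^2}{\sigma^2},\qquad \operatorname{var}(\ell_{\rm loo})\le\frac{16C_0^4}{n\sigma^4}.$$

*Proof.* Let $\boldsymbol A=\boldsymbol K+t\boldsymbol I$. For both machines, $\boldsymbol H\boldsymbol A\boldsymbol H=\boldsymbol H$ and $0\preceq\boldsymbol H\preceq\boldsymbol G$. Take $\boldsymbol v=\boldsymbol e_i$ for KRR, and $\boldsymbol v=\boldsymbol e_i-\boldsymbol e_j$ with $j\ne i$ for LSSVM. Then $\boldsymbol H\boldsymbol A\boldsymbol v=\boldsymbol v$. By Cauchy–Schwarz and $\boldsymbol K_{ij}\ge0$,
$$1=(\boldsymbol e_i^{\mathrm T}\boldsymbol H\boldsymbol A\boldsymbol v)^2\le\boldsymbol H_{ii}\,\boldsymbol v^{\mathrm T}\boldsymbol A\boldsymbol v\le\boldsymbol H_{ii}\,C_0(1+t).$$
Therefore $\|\boldsymbol B\|_2\le C_0(1+t)/(\sigma+t)\le C_0/\sigma$, which proves the first claim.

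Let $f(\boldsymbol y)=\|\boldsymbol B\boldsymbol y\|^2/n$, and obtain $\boldsymbol y^{(i)}$ by resampling $y_i$. Convexity gives $(f(\boldsymbol y)-f(\boldsymbol y^{(i)}))_+\le2|\partial_if(\boldsymbol y)|$. The Efron–Stein inequality [2] then yields
$$\operatorname{var}f\le\sum_i\mathbb E\big(f(\boldsymbol y)-f(\boldsymbol y^{(i)})\big)_+^2\le4\,\mathbb E\|\nabla f\|^2\le\frac{16\|\boldsymbol B\|_2^4}n .\qquad∎$$

**Lemma 2.** *For a group design, let $\nu=\frac1n\operatorname{tr}\boldsymbol K^{-1}$ and $\gamma=1/(\sigma\nu)\ge1$. Then $\nu\le1+\rho/\sigma$. Moreover, for both machines,*
$$\sup\ell_{\rm loo}\ge\gamma^2,\qquad \sup\, n\operatorname{var}(\ell_{\rm loo})\ge\tfrac34(\gamma^2-\gamma)^2,$$
*where the suprema are over $\lambda>0$ and labels or label distributions.*

*Proof.* The eigenvalues of $\boldsymbol K$ are positive because the points are distinct. They have mean 1 and variance $\rho$. Averaging the identity $1/x=2-x+(x-1)^2/x$ over them gives $\nu\le1+\rho/\sigma$.

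Let $\boldsymbol\chi$ be a character with eigenvalue $\sigma$. It is nontrivial, since $\mathbf 1$ has eigenvalue greater than 1. For LSSVM, $\boldsymbol H$ differs from $\boldsymbol G$ only in having eigenvalue 0 on $\mathbf 1$. For both machines, $\boldsymbol H$ therefore has a constant diagonal of value at most $\nu$.

It follows that $\boldsymbol B$ is positive semidefinite with unit diagonal. Its largest eigenvalue $\gamma_t$ is attained at $\boldsymbol\chi$, and
$$\gamma_t\ge\frac1{(\sigma+t)\nu}\to\gamma\qquad(t\downarrow0).$$
The labels $\boldsymbol y=\boldsymbol\chi$ give $\ell_{\rm loo}=\gamma_t^2$.

Now let $y_i=\chi_i\xi_i$, where the $\xi_i$ are independent signs of mean $1/2$. Expanding the quadratic form gives
$$\mathbb E[\ell_{\rm loo}\mid\xi_i]=\text{const}+\frac{\xi_i}n\big(\gamma_t^2-[\boldsymbol B^2]_{ii}\big).$$
Since $\boldsymbol B^2\preceq\gamma_t\boldsymbol B$, we have $[\boldsymbol B^2]_{ii}\le\gamma_t$. By Bessel's inequality,
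$$\operatorname{var}(\ell_{\rm loo})\ge\sum_i\operatorname{var}\mathbb E[\ell_{\rm loo}\mid\xi_i]\ge\frac3{4n}(\gamma_t^2-\gamma_t)^2.$$
Let $t\downarrow0$. ∎

*Proof (of Theorem 2).* The upper bounds follow from Theorem 1 and Lemma 1. For the lower bounds, apply Lemma 2 to the designs in (3). They satisfy $\gamma\ge1/(\sigma+\rho)\to1/w$. If $w=0$, monotonicity in $b$ shows that $V_\infty(b)=\infty$ for every $b>1$. ∎

## Appendix C: Proof of Theorem 3

The following lemma lets one Gaussian control another of as little as half its bandwidth, at a cost independent of the dimension.

**Lemma 3.** *For every design, every $\boldsymbol v\in\mathbb R^n$ and $0<r\le2s$,*
$$\|\boldsymbol E_r\boldsymbol v\|_\infty^2\le n\,\boldsymbol v^{\mathrm T}\boldsymbol E_s\boldsymbol v .$$

*Proof.* Fix $i$ and translate the design so that $x_i=0$. Regard $\mathbb R^d$ as a subset of $\mathbb C^d\cong\mathbb R^{2d}$. Let $\Phi$ be the canonical feature map of the kernel $e^{-s\|x-x'\|^2/2}$ on this larger space.

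Choose $\vartheta$ with $1-\cos\vartheta=r/s$. Multiplication by $e^{\mathrm i\vartheta}$ preserves distances, so $\Phi(x)\mapsto\Phi(e^{\mathrm i\vartheta}x)$ extends to an orthogonal operator $O$ on the feature space. Since $\|x-e^{\mathrm i\vartheta}x\|^2=2(1-\cos\vartheta)\|x\|^2$,
$$\langle\Phi(x),O\Phi(x)\rangle=e^{-r\|x\|^2}.$$
The operator $U=\sum_jv_j\,\Phi(x_j)\otimes\Phi(x_j)$ thus satisfies
$$\operatorname{tr}(OU)=(\boldsymbol E_r\boldsymbol v)_i,\qquad\|U\|_{\rm HS}^2=\sum_{j,k}v_jv_k\langle\Phi(x_j),\Phi(x_k)\rangle^2=\boldsymbol v^{\mathrm T}\boldsymbol E_s\boldsymbol v.$$
It has rank at most $n$, so $|\operatorname{tr}(OU)|\le\|U\|_{\rm tr}\le\sqrt n\,\|U\|_{\rm HS}$. ∎

*Proof (of Theorem 3).* Let $\boldsymbol v$ be a unit eigenvector for $\sigma$, and choose $i$ with $|v_i|$ maximal. The entrywise square $\boldsymbol K\circ\boldsymbol K$ has unit diagonal and off-diagonal row sums at most $\rho<1$. Hence
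$$|((\boldsymbol K\circ\boldsymbol K)\boldsymbol v)_i|\ge(1-\rho)|v_i|\ge(1-\rho)/\sqrt n .$$
On the other hand, $\boldsymbol K\circ\boldsymbol K=\iint\boldsymbol E_{s+s'}\,d\mu(s)\,d\mu(s')$, and $s+s'\le2\max(s,s')$. Jensen's inequality and Lemma 3 give
$$((\boldsymbol K\circ\boldsymbol K)\boldsymbol v)_i^2\le n\iint\boldsymbol v^{\mathrm T}\boldsymbol E_{\max(s,s')}\boldsymbol v\,d\mu\,d\mu\le n\iint\boldsymbol v^{\mathrm T}(\boldsymbol E_s+\boldsymbol E_{s'})\boldsymbol v\,d\mu\,d\mu=2n\sigma .$$
Combine the two estimates and use $1-\rho=1+\beta-\beta^2$. ∎

## Appendix D: Proof of Theorem 4

Let $q$ be a power of two and $1\le h<q$. With the convention $0^0=1$, consider the Reed–Solomon code
$$\mathcal C=\Big\{(c_z)_{z\in\mathbb F_q}\in\mathbb F_q^{\,q}:\ \sum_zc_zz^j=0\ \text{ for }0\le j<h\Big\}.$$
Write $|c|$ for the Hamming weight of $c$.

**Lemma 4.** *For $0<a<1$, the matrix $[a^{|c-c'|}]_{c,c'\in\mathcal C}$ has smallest eigenvalue exactly*
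$$p(a)=\Pr[\operatorname{Bin}(q,a)\le h].$$
*Moreover, $\sum_{c\in\mathcal C\setminus\{0\}}a^{2|c|}\le q^{-h}e^{q^2a^2}$.*

*Proof.* For $Z\subseteq\mathbb F_q$, let $\mathcal C_Z$ consist of the codewords supported in $Z$. Vandermonde matrices have full rank, which gives two facts:

- $|\mathcal C_Z|=q^{(|Z|-h)_+}$.
- If $|Z|>h$, the linear form $c\mapsto\sum_zc_zz^h$ is nonzero on $\mathcal C_Z$, and so maps it onto $\mathbb F_q$.

Let $Z$ contain each element independently with probability $a$. Then $a^{|c|}=\Pr[c\in\mathcal C_Z]$. The eigenvalue belonging to a character $\chi$ is therefore
$$\sum_{c\in\mathcal C}\chi(c)a^{|c|}=\mathbb E\sum_{c\in\mathcal C_Z}\chi(c).$$
The inner sum is 1 when $|Z|\le h$. Otherwise it is $0$ or $|\mathcal C_Z|$, being a character sum over a subgroup. So every eigenvalue is at least $p(a)$. For
$$\chi(c)=(-1)^{\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}(\sum_zc_zz^h)},$$
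the second fact makes the inner sum vanish whenever $|Z|>h$. This character attains $p(a)$.

For the last claim, draw $Z$ with probability $a^2$ per element. Then
$$\sum_{c\ne0}a^{2|c|}=\mathbb E(|\mathcal C_Z|-1)\le q^{-h}\,\mathbb E\,q^{|Z|}\le q^{-h}(1+qa^2)^q\le q^{-h}e^{q^2a^2}.\qquad∎$$

*Proof (of Theorem 4).* We may assume $\varepsilon<2-\alpha$. Fix $h$ with $2/(h+1)<\varepsilon$. Let $q$ be the largest power of two with $q^{h+1}\le\ln n$, and put
$$N=q^{h-1},\qquad u=(\ln q)/s_- .$$
Represent the elements of $\mathbb F_q$ by orthogonal vectors of squared length $u/2$. Concatenation turns $\mathcal C^N$ into a group design $T$ in which squared distance is $u$ times Hamming distance. Its size is at most $q^{qN}\le\exp(q^{h+1})\le n$.

For $s$ in the support of $\mu$, we have $a_s:=e^{-su}\in[q^{-\alpha},q^{-1}]$. The matrix $\boldsymbol E_s$ is the $N$th tensor power of the matrix in Lemma 4 with $a=a_s$.

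*Stability.* Entrywise, $\boldsymbol K\le\boldsymbol E_{s_-}$. Lemma 4 with $a=1/q$ gives
$$\rho\le(1+eq^{-h})^N-1\le e^{e/q}-1.$$
Hence $\beta\le b$ for large $n$.

*Smallest eigenvalue.* Since $(1-a_s)^q\ge(1-1/q)^q\ge1/4$,
$$1-p(a_s)\ge\frac14\binom q{h+1}a_s^{h+1}\ge c_h\,q^{(1-\alpha)(h+1)},\qquad c_h=\frac1{4(h+1)^{h+1}} .$$
The same character attains the minimum in Lemma 4 for every $a$. Therefore
$$\sigma=\int p(a_s)^N\,d\mu(s)\le\exp\big(-c_h\,q^{(2-\alpha)(h+1)-2}\big).$$
As $q^{h+1}>2^{-h-1}\ln n$, for large $n$ this gives
$$1/\sigma\ge\exp\big((\ln n)^{2-\alpha-\varepsilon}\big).\tag{4}$$

*Cross-validation.* We have $p(a_s)\ge(1-a_s)^q\ge1/4$. Apply the first claim of Lemma 2 to one tensor factor of $\boldsymbol E_s$. The mean of its inverse eigenvalues is at most $1+4eq^{-h}$. Applying Jensen's inequality to each eigenvalue of $\boldsymbol K$, we obtain for large $q$
$$\nu\le\int\frac{\operatorname{tr}\boldsymbol E_s^{-1}}{|T|}\,d\mu(s)\le(1+4eq^{-h})^N\le2 .$$
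Thus $\gamma\ge1/(2\sigma)$ in Lemma 2. Since $\sigma\to0$, both lower bounds of that lemma eventually exceed $1/\sigma$. Together with (4), this proves all three claims. ∎

## References

1. Ball, K.: Eigenvalues of Euclidean distance matrices. Journal of Approximation Theory 68, 74–82 (1992)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
3. Carleson, L.: An interpolation problem for bounded analytic functions. American Journal of Mathematics 80, 921–930 (1958)
4. Cawley, G.C., Talbot, N.L.C.: Preventing over-fitting during model selection via Bayesian regularisation of the hyper-parameters. Journal of Machine Learning Research 8, 841–861 (2007)
5. Chalmoukis, N., Dayan, A., Hartz, M.: Simply interpolating sequences in complete Pick spaces. arXiv:2306.13602 (2023)
6. Cheng, Q., Murray, E.: On deciding deep holes of Reed–Solomon codes. In: TAMC 2007, pp. 296–305 (2007)
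7. Gassiat, É., Naulet, Z.: Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129 (2026)
8. Greene, C.: Weight enumeration and the geometry of linear codes. Studies in Applied Mathematics 55, 119–128 (1976)
9. Kaushik, C., Romberg, J., Muthukumar, V.: A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892 (2025)
10. Kumar, R., Lokshtanov, D., Vassilvitskii, S., Vattani, A.: Near-optimal bounds for cross-validation via loss stability. In: ICML 2013, pp. 27–35 (2013)
11. Liu, Y., Liao, S.: Preventing over-fitting of cross-validation with kernel stability. In: ECML PKDD 2014, Part II, LNCS 8725, pp. 290–305 (2014)
12. Narcowich, F.J., Ward, J.D.: Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices. Journal of Approximation Theory 69, 84–109 (1992)
13. Royer, A.: Wigner function as the expectation value of a parity operator. Physical Review A 15, 449–450 (1977)
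14. Schoenberg, I.J.: Metric spaces and completely monotone functions. Annals of Mathematics 39, 811–841 (1938)
15. Shapiro, H.S., Shields, A.L.: On some interpolation problems for analytic functions. American Journal of Mathematics 83, 513–532 (1961)
16. Wenzel, T., Iske, A.: Spectral alignment of kernel matrices and applications. arXiv:2409.04263 (2024)
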